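\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\Xstar}{X^\star}
\newcommand{\Zstar}{Z^\star}
\newcommand{\Zbar}{\bar Z}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\title{\Large\bf A Short Convergence Proof for Gradient Descent in\\
Rank Minimization from Random Linear Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Zheng and Lafferty that
spectrally initialized gradient descent converges linearly to a positive
semidefinite $n\times n$ matrix of rank $r$ and condition number $\kappa$.
One exact matrix identity controls both the initialization and the iterations.
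The proof needs $O(\kappa^2r^2n)$ random measurements, in place of the original
$O(\kappa^2r^3n\log n)$.
\end{abstract}

\section{Introduction}

Many semidefinite programs in machine learning and signal processing have
solutions of low rank. A practical way to exploit this, going back to Burer and
Monteiro \cite{BM}, is to write the variable as $ZZ^\T$ and optimize over the
thin factor $Z$. Convexity is lost, yet gradient descent often finds the global
optimum. One of the first explanations was given by Zheng and Lafferty
\cite{ZL}, in the following setting.

Let $\Xstar=\Zstar{\Zstar}^\T$ be a fixed matrix of rank $r$, where
$\Zstar\in\R^{n\times r}$. Denote its nonzero eigenvalues by
$\sigma_1\ge\dots\ge\sigma_r$, and put $\kappa=\sigma_1/\sigma_r$. We observe
$b_i=\tr(A_i\Xstar)$ for $i=1,\dots,m$. The $A_i$ are independent draws from
the Gaussian Orthogonal Ensemble: they are symmetric, with independent
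$\mathcal N(0,2)$ entries on the diagonal and $\mathcal N(0,1)$ entries above
it. To recover $\Xstar$, one minimizes
\[
  f(Z)=\frac1{4m}\sum_{i=1}^m\bigl(\tr(Z^\T A_iZ)-b_i\bigr)^2 .
\]
The main theorem of \cite{ZL} says that $O(\kappa^2r^3n\log n)$ measurements
place a spectral estimate within distance $\sqrt{3\sigma_r/16}$ of the solution
set, and that gradient descent converges linearly from every such point.

This paper reproves that theorem. Our contributions are the following.
\begin{itemize}
\item We write the expected gradient, with no remainder, as the error multiplied
  on the left by one positive semidefinite matrix plus the error multiplied on
  the right by another. Linear convergence then follows from the triangle
  inequality, without a curvature, smoothness or regularity condition.
\item We obtain the initialization bound from the same identity. The usual
  lemma bounding the distance between factors by the distance between their
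  products is not needed.
\item We prove the required concentration from a scalar $\chi^2$ bound and a net
  of the unit sphere. No matrix concentration inequality or restricted isometry
  theorem is invoked.
\end{itemize}
Section~\ref{sec:related} compares the argument with earlier ones.
Section~\ref{sec:algo} describes the algorithm and the identity,
Section~\ref{sec:rst} presents the convergence analysis, and
Section~\ref{sec:conclude} concludes. Complete proofs are in the appendices.

\section{Related Work}
\label{sec:related}

Zheng and Lafferty \cite{ZL} adapt the analysis of Wirtinger Flow by Cand\`es,
Li and Soltanolkotabi \cite{CLS}. They prove local curvature and smoothness
estimates, combine them into a regularity condition, and control the spectral
estimate and the blocks of the Hessian with the matrix Bernstein inequality.
Their Theorem~6 is proved for each fixed vector but is applied to vectors that
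depend on the measurements. The estimate that replaces it below is uniform.

Independently, Tu et al.\ \cite{Tu} gave an analysis based on the restricted
isometry property (RIP) at rank $6r$. It is the simplest earlier route to the
theorem that we know, and it already gives $O(\kappa^2r^2n)$ measurements for
spectral initialization and a step size independent of $n$. They establish a
strengthened regularity condition for the expected objective and transfer it to
$f$ (their Lemmas~5.6--5.9). The initialization is handled separately, by a
bound for projected gradient descent and an inequality between factors and
products (their Lemmas~5.2 and~5.4). We keep their division of the gradient
into an expectation and a deviation; Table~\ref{tab} lists what changes. See
\cite{CLC} for a survey of this line of work.

\begin{table}[htb]
\centering\small
\begin{tabular}{lp{6.6cm}p{5.4cm}}
\toprule
Step & Tu et al.\ \cite{Tu} & This paper\\
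\midrule
Iterations & Regularity of the expected objective, gradient deviation bound,
  gradient norm bound, descent lemma
  & Identity \eqref{eq:key}, gradient deviation bound\\[2pt]
Initialization & Projected gradient bound, inequality between factors and
  products & Identity \eqref{eq:key}, Weyl's inequality\\[2pt]
Probability & RIP theorem for matrices of rank $6r$
  & Union bound over a net of the sphere\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab}
\end{table}

Chen and Wainwright \cite{CW} treat general losses through local descent and
smoothness conditions. Recently, Cui and Xu \cite{CX} reduced the analysis to
local strong convexity of an augmented objective, in a neighborhood that
shrinks with $\kappa$. St\"oger and Zhu \cite{SZ} prove convergence with only
$O(\kappa^2rn)$ measurements, by a considerably longer decoupling argument.

Several of our tools are borrowed. The closest precedent for the contraction
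step is the spectral norm analysis of matrix completion by Ma, Wang, Chi and
Chen \cite{MWCC}. They use the symmetry given by Procrustes alignment
\cite{Sch} to split the \emph{linearized} update into a left and a right
multiplication, and bound the higher order terms separately. Extracting a
perturbation bound from a Sylvester equation is the method of Davis and Kahan
\cite{DK}. Our condition \textbf{B1} is known as the spectral-to-nuclear RIP
\cite{LMZ,SS}, and the net argument that proves it is a simpler instance of
those in \cite{RFP,CP}. What is new, to our knowledge, is the use of the exact
identity \eqref{eq:key} to prove both halves of the theorem.

\section{The Gradient Descent Algorithm and an Exact Identity}
\label{sec:algo}

We write $\norm\cdot$, $\norm\cdot_F$ and $\norm\cdot_*$ for the operator,
Frobenius and nuclear norms, and $\ip{X,Y}=\tr(X^\T Y)$. The algorithm of
\cite{ZL} is as follows.

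\begin{quote}
\textbf{Algorithm 1.}
Let $(v_s,\lambda_s)$, $s=1,\dots,r$, be orthonormal eigenpairs of
$M=\frac1{2m}\sum_ib_iA_i$ with the $r$ largest values of $|\lambda_s|$. Let
$Z^0$ have columns $\sqrt{|\lambda_s|}\,v_s$, and iterate
\[
  Z^{k+1}=Z^k-\eta\nabla f(Z^k).
\]
\end{quote}
The step size analyzed in \cite{ZL} is $\eta=\mu/\norm{\Zstar}_F^2$, and the
one implemented there is $\eta=\mu/\norm{Z^0}_F^2$. We treat both.

The randomness enters only through the self-adjoint linear map
\[
  \Delta(X)=\frac1{2m}\sum_{i=1}^m\ip{A_i,X}A_i-X
\]
on symmetric matrices. Indeed, with $E=ZZ^\T-\Xstar$,
\begin{equation}
\label{eq:grad}
  M=\Xstar+\Delta(\Xstar),\qquad
  \nabla f(Z)=\frac1m\sum_{i=1}^m\ip{A_i,E}A_iZ=2EZ+2\Delta(E)Z .
\end{equation}
Since $\Delta$ will be small, the task is to relate $EZ$ to the error in $Z$.
That error is measured up to an orthogonal transformation.

\begin{defn}
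For $Z\in\R^{n\times r}$, let $d(Z,\Zstar)=\min_U\norm{Z-\Zstar U}_F$, where
$U$ ranges over the $r\times r$ orthogonal matrices.
\end{defn}

\begin{lemma}
\label{lem:key}
For every $Z\in\R^{n\times r}$ there is a minimizer $U$ for which, with
$\Zbar=\Zstar U$ and $H=Z-\Zbar$, the matrix $P=\Zbar^\T Z$ is symmetric
positive semidefinite and
\begin{equation}
\label{eq:key}
  (ZZ^\T-\Xstar)Z=ZZ^\T H+HP .
\end{equation}
\end{lemma}

It matters that the coefficients in \eqref{eq:key} are allowed to depend on
$Z$. Freezing them at $\Zbar$ leaves a remainder with a norm bound of order
$\sqrt{\sigma_1}\norm H_F^2$, which is below $\sigma_r\norm H_F$ only within a
radius of order $\sqrt{\sigma_r/\kappa}$. In \eqref{eq:key} all the nonlinearity
sits inside two positive semidefinite matrices, and we need only bound their
eigenvalues.

\section{Convergence Analysis}
\label{sec:rst}

We now state the main result and reduce it to three short steps.

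\begin{theorem}
\label{thm:main}
If $m\ge2^{18}\kappa^2r^2n$, then the following holds with probability at least
$1-e^{-n}$. The initialization of Algorithm~1 satisfies
\begin{equation}
\label{eq:init}
  d(Z^0,\Zstar)\le\sqrt{\tfrac3{16}\sigma_r}.
\end{equation}
Moreover, for every $Z^0$ satisfying \eqref{eq:init}, every
$0<\mu\le\frac1{24}$, either step size $\eta=\mu/\norm{\Zstar}_F^2$ or
$\eta=\mu/\norm{Z^0}_F^2$, and every $k\ge0$,
\[
  d(Z^k,\Zstar)\le\Bigl(1-\frac\mu{5\kappa r}\Bigr)^kd(Z^0,\Zstar)
  \le\sqrt{\tfrac3{16}\sigma_r}\,\Bigl(1-\frac\mu{12\kappa r}\Bigr)^{k/2}.
\]
\end{theorem}

This contains Theorem~2 of \cite{ZL}, which assumes
$m\ge c_0\kappa^2r^3n\log n$ and $\mu\le c_1/(\kappa n)$. For $n\ge2$, those
assumptions imply ours with $c_0=2^{19}$ and $c_1=\frac1{24}$.

We work on two events, defined for a parameter $\delta>0$.
\begin{itemize}
\item[\textbf{B1}] $\norm{\Delta(X)}\le\delta\norm X_*$ for all symmetric $X$.
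\item[\textbf{B2}] $\norm{\Delta(\Xstar)}\le\delta\norm{\Xstar}_F$.
\end{itemize}
The first step uses Lemma~\ref{lem:key} to show that a gradient step contracts
the error.

\begin{theorem}
\label{thm:step}
Suppose that \textbf{B1} holds with $\delta=1/(16\kappa r)$. If
$d(Z,\Zstar)\le\frac12\sqrt{\sigma_r}$ and $0<\eta\le1/(6\sigma_1)$, then
\[
  d\bigl(Z-\eta\nabla f(Z),\Zstar\bigr)
  \le\bigl(1-\tfrac12\eta\sigma_r\bigr)\,d(Z,\Zstar).
\]
\end{theorem}

The second step applies the same lemma at the spectral estimate.

\begin{theorem}
\label{thm:init}
If $\tau=\norm{M-\Xstar}<\sigma_r/2$, then the initialization of Algorithm~1
satisfies
\[
  d(Z^0,\Zstar)^2\le\frac{r\tau^2}{\sigma_r-2\tau}.
\]
\end{theorem}

The third step is the only probabilistic one.

\begin{theorem}
\label{thm:sample}
If $0<\delta\le1$ and $m\ge2^{10}n/\delta^2$, then \textbf{B1} and \textbf{B2}
hold together with probability at least $1-e^{-n}$.
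\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:sample} with $\delta=1/(16\kappa r)$. By \textbf{B2},
$\tau\le\delta\sqrt r\,\sigma_1=\sigma_r/(16\sqrt r)$, so Theorem~\ref{thm:init}
gives $d(Z^0,\Zstar)^2\le\sigma_r/224$. This proves \eqref{eq:init}.

Any $Z^0$ satisfying \eqref{eq:init} has
$d(Z^0,\Zstar)\le\frac12\sqrt{\sigma_r}$, and therefore
$\frac12\le\norm{Z^0}_F/\norm{\Zstar}_F\le\frac32$. Since
$\sigma_1\le\norm{\Zstar}_F^2\le r\sigma_1$, both step sizes obey
\[
  \frac{4\mu}{9r\sigma_1}\le\eta\le\frac{4\mu}{\sigma_1}\le\frac1{6\sigma_1}.
\]
By induction, Theorem~\ref{thm:step} applies at every iterate, with contraction
factor $1-\frac12\eta\sigma_r\le1-\mu/(5\kappa r)$.
\end{proof}

\section{Conclusion}
\label{sec:conclude}

Both halves of the theorem of Zheng and Lafferty follow from the identity
\eqref{eq:key}. As a formula for the gradient, it shows that each step is a
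contraction up to a small perturbation. As an equation for $H$, it bounds the
error of the spectral estimate. The simplicity has one cost: our local analysis
uses $O(\kappa^2r^2n)$ measurements, while the local analysis of \cite{Tu} needs
only $O(rn)$. This does not affect the final theorem, because the spectral
initialization uses $O(\kappa^2r^2n)$ measurements in both proofs.

\appendix

\section{Proof of Lemma~\ref{lem:key}}

Take a polar decomposition ${\Zstar}^\T Z=UP$, with $U$ orthogonal and
$P\succeq0$. For every orthogonal $W$ we have
$\ip{\Zstar W,Z}=\tr(W^\T UP)\le\tr P$, with equality at $W=U$. So $U$ is a
minimizer, and $\Zbar^\T Z=P$. Since $\Xstar=\Zbar\Zbar^\T$,
\begin{equation}
\label{eq:E}
  ZZ^\T-\Xstar=ZH^\T+H\Zbar^\T .
\end{equation}
Multiply on the right by $Z$. The matrix $H^\T Z=Z^\T Z-P$ is symmetric, hence
equal to $Z^\T H$, and \eqref{eq:key} follows. \qed

\section{Linear Convergence}

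\textbf{Proof of Theorem~\ref{thm:step}.}
Take $\Zbar,H,P$ from Lemma~\ref{lem:key}. By \eqref{eq:grad} and
\eqref{eq:key},
\begin{equation}
\label{eq:update}
  Z-\eta\nabla f(Z)-\Zbar
  =\bigl(\tfrac12I-2\eta ZZ^\T\bigr)H+H\bigl(\tfrac12I-2\eta P\bigr)
   -2\eta\,\Delta(E)Z .
\end{equation}
The singular values of $\Zbar$ lie in $[\sqrt{\sigma_r},\sqrt{\sigma_1}]$, and
$\norm H\le\frac12\sqrt{\sigma_r}$. Hence $\norm Z\le\frac32\sqrt{\sigma_1}$,
$\norm P\le\frac32\sigma_1$, and for every unit vector $x$,
\[
  x^\T Px=\ip{\Zbar x,\Zbar x+Hx}
  \ge\norm{\Zbar x}\bigl(\norm{\Zbar x}-\norm H\bigr)\ge\tfrac12\sigma_r .
\]
As $\eta\le1/(6\sigma_1)$, the eigenvalues of $2\eta ZZ^\T$ lie in
$[0,\frac34]$ and those of $2\eta P$ lie in $[\eta\sigma_r,\frac12]$. The first
two terms of \eqref{eq:update} therefore have Frobenius norms at most
$\frac12\norm H_F$ and $(\frac12-\eta\sigma_r)\norm H_F$.

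For the third term, use \textbf{B1}, then \eqref{eq:E} with
$\norm{BC^\T}_*\le\norm B_F\norm C_F$, and then
$\norm Z_F\le\frac32\sqrt{r\sigma_1}$ and $\norm{\Zbar}_F\le\sqrt{r\sigma_1}$:
\[
  \norm{\Delta(E)Z}_F\le\delta\norm E_*\norm Z_F
  \le\delta\bigl(\norm Z_F+\norm{\Zbar}_F\bigr)\norm H_F\norm Z_F
  \le\tfrac{15}4\delta r\sigma_1\norm H_F\le\tfrac14\sigma_r\norm H_F .
\]
Adding the three bounds, \eqref{eq:update} has Frobenius norm at most
$(1-\frac12\eta\sigma_r)\norm H_F$. This norm bounds the distance of the new
iterate, and $\norm H_F=d(Z,\Zstar)$. \qed

\section{Initialization}

\textbf{Proof of Theorem~\ref{thm:init}.}
Write $Z=Z^0$ and $D=M-\Xstar$, and take $\Zbar,H,P$ from Lemma~\ref{lem:key}.
By Weyl's inequality, the ordered eigenvalues of $M$ and $\Xstar$ differ by at
most $\tau$. So $M$ has $r$ eigenvalues that are at least $\sigma_r-\tau>\tau$,
and the rest lie in $[-\tau,\tau]$. The algorithm selects the former, which
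gives
\[
  MZ=ZZ^\T Z,\qquad Z^\T MZ\succeq(\sigma_r-\tau)Z^\T Z,\qquad Z^\T Z\succ0 .
\]
Consequently
\[
  P^2=Z^\T\Xstar Z=Z^\T(M-D)Z\succeq(\sigma_r-2\tau)Z^\T Z .
\]
Thus $P$ is invertible. Multiplying on both sides by $P^{-1}$ and taking traces
gives $\norm{ZP^{-1}}_F^2\le r/(\sigma_r-2\tau)$.

Because $ZZ^\T Z=MZ$, the identity \eqref{eq:key} reads $DZ=ZZ^\T H+HP$. Take
its inner product with $HP^{-1}$:
\[
  \ip{DZP^{-1},H}=\norm{Z^\T HP^{-1/2}}_F^2+\norm H_F^2\ge\norm H_F^2 .
\]
By the Cauchy--Schwarz inequality, $\norm H_F\le\tau\norm{ZP^{-1}}_F$, and the
claim follows. \qed

\section{Sample Complexity}

We use two textbook facts.
\begin{itemize}
\item[(a)] If $\xi$ is $\chi^2$ with $m$ degrees of freedom and $0<t<1$, then
  $\mathbb P(|\xi/m-1|>t)\le2e^{-mt^2/8}$ \cite[Example~2.11]{Wai}.
\item[(b)] There is a set $N$ of at most $9^n$ unit vectors in $\R^n$, a
  $\frac14$-net of the sphere, such that
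  $\norm B\le2\max_{v\in N}|\ip{B,vv^\T}|$ for every symmetric $B$
  \cite[Lemmas~5.2 and~5.4]{Ver}.
\end{itemize}

\noindent\textbf{Proof of Theorem~\ref{thm:sample}.}
For a fixed symmetric $W$, the variables $\ip{A_i,W}$ are independent
$\mathcal N(0,2\norm W_F^2)$. So $q(W)=\ip{\Delta(W),W}$ is distributed as
$\norm W_F^2(\xi/m-1)$. By (a), $|q(W)|\le\frac\delta4\norm W_F^2$ except with
probability at most $2e^{-m\delta^2/128}\le2e^{-8n}$.

Now fix symmetric $X,Y$ of unit Frobenius norm. We have
$4\ip{\Delta(X),Y}=q(X+Y)-q(X-Y)$ and $\norm{X+Y}_F^2+\norm{X-Y}_F^2=4$. Hence
\begin{equation}
\label{eq:pair}
  |\ip{\Delta(X),Y}|\le\delta/4
\end{equation}
except with probability at most $4e^{-8n}$.

Let $F=\{vv^\T:v\in N\}$ and $F^+=F\cup\{\Xstar/\norm{\Xstar}_F\}$. By the union
bound, \eqref{eq:pair} holds for all $X\in F^+$ and $Y\in F$, except with
probability at most $8\cdot81^ne^{-8n}\le e^{-n}$. On this event, (b) gives
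$\norm{\Delta(X)}\le\delta/2$ for every $X\in F^+$, which implies \textbf{B2}.
On the same event, for every symmetric $X$, (b) and the self-adjointness of
$\Delta$ give
\[
  \norm{\Delta(X)}\le2\max_{Y\in F}|\ip{X,\Delta(Y)}|
  \le2\norm X_*\max_{Y\in F}\norm{\Delta(Y)}\le\delta\norm X_* .
\]
This is \textbf{B1}. \qed

\end{document}
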